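# A Short Proof of the Capacity Dichotomy for Totally Geodesic Maps into the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferudun showed that the squared geodesic losses of totally geodesic maps from a connected Riemannian manifold to the circle have pseudodimension two if no nonzero parallel one-form has integral periods, and infinite fat-shattering dimension at margin $1/24$ otherwise. We give a shorter proof, in which no sample is constructed in the infinite case. Each labeling is realized on a dense open set of samples, and we intersect finitely many such sets. The argument needs no digit expansion or Diophantine approximation, and it works at every margin below $1/8$. For closed domains admitting a nonconstant totally geodesic map into the circle, a separate argument improves the constant in the logarithmic lower bound under an energy cutoff.

## 1 The dichotomy and its earlier proof

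In connection with regression between manifolds [2, 3], Hein asked when the totally geodesic maps from one Riemannian manifold to another have finite capacity. His report already records that the capacity is infinite for maps from the circle to itself. Ferudun [1] answered the question for circle targets and squared geodesic loss. In the infinite case, that proof writes each labeling into the base-four digits of an integer, estimates the tails of the expansion, and rescales the sample to fit inside the image of a given map. We replace these three steps by one observation: a large multiple of an open map into the circle sends a given nonempty open set onto the whole circle.

Let $M$ be a nonempty connected smooth Riemannian manifold without boundary, and let $d$ be the distance on $\mathbb T=\mathbb R/\mathbb Z$. The loss of a map $F:M\to\mathbb T$ is
$$\ell_F(p,y)=d(F(p),y)^2\in[0,1/4].$$
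Denote by $\mathcal L(M,\mathbb T)$ the class of losses of the smooth maps that are totally geodesic, meaning $\nabla dF=0$. Denote by $\Lambda(M)$ the group of parallel one-forms whose integral over every piecewise smooth loop is an integer.

We follow the conventions of [1]. A sample $z_1,\dots,z_m$ is *pseudoshattered* by a class if, for some thresholds $t_i$, every $S\subseteq\{1,\dots,m\}$ has a function $\ell$ in the class with
$$\ell(z_i)>t_i\quad(i\in S),\qquad \ell(z_i)<t_i\quad(i\notin S).$$
For $\gamma>0$, it is *$\gamma$-shattered* if these inequalities can be strengthened to $\ell(z_i)\ge t_i+\gamma$ and $\ell(z_i)\le t_i-\gamma$. The suprema of the sizes of such samples are $\operatorname{Pdim}$ and $\operatorname{fat}_\gamma$, so $\operatorname{fat}_\gamma\le\operatorname{Pdim}$.

**Theorem 1 (The dichotomy).**

(a) *If $\Lambda(M)=\{0\}$, every totally geodesic map $M\to\mathbb T$ is constant, and $\operatorname{Pdim}\mathcal L(M,\mathbb T)=2$.*

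(b) *If $\Lambda(M)\ne\{0\}$, then $\operatorname{fat}_\gamma\mathcal L(M,\mathbb T)=\infty$ for every $0<\gamma<1/8$. In fact, for each such $\gamma$ and any $y_1,\dots,y_m\in\mathbb T$, the sample $(p_i,y_i)_{i\le m}$ is $\gamma$-shattered for all $(p_1,\dots,p_m)$ in a dense open subset of $M^m$.*

*Hence $\Lambda(M)=\{0\}$ if and only if $\operatorname{Pdim}\mathcal L(M,\mathbb T)<\infty$, and if and only if $\operatorname{fat}_\gamma\mathcal L(M,\mathbb T)<\infty$ for all $\gamma>0$.*

Taking $\gamma=1/24$ gives [1, Theorem 1]. The bound $1/8$ cannot be raised, since the losses lie in an interval of length $1/4$.

## 2 Parallel forms and a dense-open shattering argument

The first lemma is the standard correspondence between circle-valued maps and one-forms, also used in [1].

**Lemma 2.** *A smooth map $F:M\to\mathbb T$ is totally geodesic if and only if $F^*dt\in\Lambda(M)$. Every element of $\Lambda(M)$ arises in this way.*

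*Proof.* The integral of $F^*dt$ over a loop is a winding number, hence an integer. Locally $F^*dt=df$ for a real lift $f$, so $\nabla dF=0$ says that $F^*dt$ is parallel. Given $\alpha\in\Lambda(M)$, the formula $F(p)=\int_{p_0}^p\alpha \bmod\mathbb Z$ does not depend on the path. Parallel forms are closed, so $F$ lifts locally to a primitive of $\alpha$. Thus $F$ is smooth and $F^*dt=\alpha$. ∎

**Lemma 3 (Shattering by multiples).** *Let $F:M\to\mathbb T$ be continuous and open, let $0<\gamma<1/8$, and fix $y_1,\dots,y_m\in\mathbb T$. For all $(p_1,\dots,p_m)$ in a dense open subset of $M^m$, the losses $\ell_{kF}$, $k=1,2,\dots$, $\gamma$-shatter the sample $(p_i,y_i)_{i\le m}$.*

*Proof.* For $S\subseteq\{1,\dots,m\}$, let $W_S$ be the set of $(p_1,\dots,p_m)$ for which some integer $k\ge1$ satisfies
$$\ell_{kF}(p_i,y_i)>\tfrac18+\gamma\quad(i\in S),\qquad \ell_{kF}(p_i,y_i)<\tfrac18-\gamma\quad(i\notin S).$$
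This set is open by continuity.

It also meets every product $U_1\times\dots\times U_m$ of nonempty open sets. Indeed, each $F(U_i)$ contains an arc, so for one large $k$ the map $kF$ sends every $U_i$ onto $\mathbb T$. Choose $p_i\in U_i$ with $kF(p_i)=y_i+\frac12$ for $i\in S$ and $kF(p_i)=y_i$ otherwise. The losses are then $\frac14$ and $0$, respectively.

The finitely many sets $W_S$ are therefore open and dense, and so is their intersection. Every tuple in it gives a $\gamma$-shattered sample, with thresholds $\frac18$. ∎

*Proof of Theorem 1.* (b) Take $0\neq\alpha\in\Lambda(M)$ and, by Lemma 2, a map $F$ with $F^*dt=\alpha$. Since $\alpha$ is parallel and $M$ is connected, $\alpha$ vanishes nowhere, so $F$ is open. Each $kF$ is totally geodesic, because $(kF)^*dt=k\alpha$. Apply Lemma 3.

(a) By Lemma 2, the totally geodesic maps are exactly the constants $b\in\mathbb T$. Given three sample pairs and thresholds, each equation $d(b,y_i)^2=t_i$ has at most two solutions $b$. Deleting them leaves at most six connected pieces of the circle, and on each piece the signs of $d(b,y_i)^2-t_i$ are constant. As $6<2^3$, no three pairs are pseudoshattered. On the other hand, the constants $\frac18,\frac38,\frac58,\frac78$ realize all four sign patterns on $(p,0)$ and $(p,\frac14)$, with thresholds $\frac1{16}$.

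The final equivalences follow from (a), (b) and $\operatorname{fat}_\gamma\le\operatorname{Pdim}$. ∎

## 3 Bounded energy on closed domains

The proof of Theorem 1 is complete, and nothing in this section is used in it. Lemma 3 gives no explicit bound on $k$, so we treat the energy estimate of [1, Theorem 5] separately.

Suppose that $M$ is also compact. The energy of $F$ is $\frac12\|F^*dt\|^2$, where the norm is that of $L^2(M)$. For $E\ge0$, let $\mathcal L_E$ consist of the losses of totally geodesic maps with energy at most $E$. If $\Lambda(M)=\{0\}$, then $\mathcal L_E=\mathcal L(M,\mathbb T)$ and Theorem 1(a) applies.

**Theorem 4 (Energy bounds).** *Let $M$ be closed and connected, with $\Lambda(M)\ne\{0\}$. Then $\Lambda(M)$ is a lattice of some rank $r\ge1$ in its real span. Let $\lambda$ be the least norm of a nonzero element, and put $E_0=\lambda^2/2$ and $N=1+2\sqrt{E/E_0}$. For every $E\ge0$,*
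$$\lfloor\log_3N\rfloor\le\operatorname{fat}_{1/24}\mathcal L_E\le\operatorname{Pdim}\mathcal L_E\le2r\log_2N+4 .$$

The upper bound is that of [1]. The lower bound there is $\lfloor\log_{16}(E/E_0)\rfloor$ for $E\ge E_0$, whereas $\log_3N>\log_9(E/E_0)$.

*Proof.* If $0\ne\alpha=F^*dt\in\Lambda(M)$, then $F(M)$ is open and compact, so $F$ is onto. The pointwise norm $|\alpha|$ is constant and is a Lipschitz constant for $F$, whence $|\alpha|\operatorname{diam}M\ge\frac12$. Parallel forms are determined by their value at one point. So $\Lambda(M)$ is a discrete subgroup of a finite-dimensional vector space, and hence a lattice in its span.

For the upper bound, put $n=\lfloor N\rfloor$. Two forms in $\Lambda(M)$ of norm at most $\sqrt{2E}$ differ in norm by at most $2\sqrt{2E}=(N-1)\lambda<n\lambda$. Distinct ones are therefore incongruent modulo $n\Lambda(M)$, and there are at most $n^r\le N^r$ of them. Each gives one family of maps $F+b$, $b\in\mathbb T$. On $m\ge1$ sample pairs, the equations $d(F(p_i)+b,y_i)^2=t_i$ have at most $2m$ solutions $b$ in total. As in Theorem 1(a), the family then realizes at most $2m$ strict sign patterns. Pseudoshattering forces
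$$2^m\le2mN^r\le2^{m/2+2}N^r,$$
that is, $m\le2r\log_2N+4$.

For the lower bound, let $m=\lfloor\log_3N\rfloor$. Take a totally geodesic $F$ of energy $E_0$ and points with $F(p_i)=3^{-i}$ for $1\le i\le m$. Given $S$, start from $k=0$, and for $i=1,\dots,m$ add one of $0,\pm3^{i-1}$ to $k$. Step $i$ leaves $kF(p_j)$ unchanged for $j<i$ and offers three equally spaced values of $kF(p_i)$. Choose one within $\frac16$ of $\frac12$ if $i\in S$, and within $\frac16$ of $0$ otherwise.

At the end,
$$\ell_{kF}(p_i,0)\ge\tfrac19=\tfrac5{72}+\tfrac1{24}\quad(i\in S),\qquad \ell_{kF}(p_i,0)\le\tfrac1{36}=\tfrac5{72}-\tfrac1{24}\quad(i\notin S).$$
Also $|k|\le(3^m-1)/2\le\sqrt{E/E_0}$, so $kF$ has energy $k^2E_0\le E$. ∎

## 4 Attribution and limits

The dichotomy is due to Ferudun [1]. Lemma 2 and the count of arcs in Theorem 1(a) are essentially the arguments given there, and the proof of Theorem 4 follows the same plan as there, with balanced ternary digits in place of base four. The simplification lies in the infinite case of Theorem 1. There the formula for the witnesses, the tail estimate, the rescaling and the phase correction have all disappeared.

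The closely related family $\sin(\omega x)$ has two familiar proofs of infinite capacity. One exhibits an explicit sample [4, Section 3.6], as [1] does. The other applies Kronecker's approximation theorem to rationally independent inputs; see [5, Theorem 2] and compare [1, Proposition 7]. Kronecker's theorem would also give the larger margins in Theorem 1(b), but it is itself a simultaneous approximation result that needs proof. Lemma 3 avoids it by choosing the multiplier first and then moving each point independently.

Intersecting dense open sets in this manner is an old idea. It is the mechanism of Birkhoff's transitivity theorem, and category arguments of this kind produce Kronecker sets [6] and the chaotic sets of Xiong and Yang [7]. The link between mixing and the realization of arbitrary patterns is studied in [8]. We claim only the application to this theorem. None of those results is used above, and Baire's theorem is unnecessary because the intersection is finite.

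Lemma 3 does not identify a particular shattered sample. All the statements concern circle targets and squared geodesic loss, and Hein's question for general targets is not addressed.

## References

[1] A. Ferudun, *Learning Capacity of Totally Geodesic Maps into the Circle*, preprint, 25 October 2026.

[2] M. Hein, joint work with F. Steinke and B. Schölkopf, Nonparametric Regression between Manifolds, *Oberwolfach Reports* **5** (2008), no. 3, 1688–1689.

[3] F. Steinke, M. Hein, and B. Schölkopf, Nonparametric Regression between General Riemannian Manifolds, *SIAM Journal on Imaging Sciences* **3** (2010), 527–563.

[4] V. Vapnik, *The Nature of Statistical Learning Theory*, 2nd ed., Springer, 2000.

[5] D. Yarotsky, Structure of universal formulas, *Advances in Neural Information Processing Systems* **36** (2023). arXiv:2311.03910.

[6] R. Kaufman, A functional method for linear sets, *Israel Journal of Mathematics* **5** (1967), 185–187.

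[7] J. Xiong and Z. Yang, Chaos caused by a topologically mixing map, in *Dynamical Systems and Related Topics*, World Scientific, 1991, 550–572.

[8] W. Huang, H. Li, and X. Ye, Family independence for topological and measurable dynamics, *Transactions of the American Mathematical Society* **364** (2012). arXiv:0908.0574.
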